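\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\PP{\mathbb P}
\newcommand\EE{\mathbb E}
\newcommand\ind{\mathbf 1}

\begin{document}

\title{Two-layer dynamical state of the exclusive queueing process with probabilistic hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exclusive queueing process is a queue whose customers advance like the particles of a totally asymmetric exclusion process. We study it with parallel update, starting from the empty queue. For hopping probability $p=1$ its dynamical state is known to factorize into a length distribution and a stationary weight. We show that for every $0<p\le1$ the transition matrix is symmetric with respect to an explicit two-layer matrix product. This expresses the dynamical state exactly through emptying probabilities, which we do not evaluate in closed form. For fixed arrival, exit and hopping probabilities in $(0,1)$ we deduce that the factorization is asymptotically exact if and only if the system is in the convergent phase or on the critical line. At a small distance $\varepsilon$ above this line, the error at time $t$ is $O(\varepsilon+t^{-1/2})$ for slow exit, which is sharp on time average. For fast exit the factorization breaks down at $\varepsilon\approx t^{-1/3}$, up to logarithmic factors.
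\end{abstract}

\maketitle

\section{Introduction}

The totally asymmetric simple exclusion process (TASEP) is a standard model of transport far from equilibrium. On a segment with open boundaries its stationary state has a matrix product form, both in continuous time \cite{DEHP} and with parallel update \cite{ERS}. Time-dependent states are much harder to obtain. For continuous time and fixed system length, they were found recently by Liao, Yang and Zhang \cite{LYZ}.

The exclusive queueing process (EQP) joins this model to queueing theory \cite{A,YTJN,AY}. Customers line up behind the last one waiting and move towards the server by the TASEP rule, so the system length is itself random. The stationary state for parallel update was found by Arita and Yanagisawa \cite{AY}.

For deterministic hopping, Arita and Schadschneider \cite{AS1,AS2} solved the master equation started from the empty queue. They showed in \cite{AS2} that the probability of a configuration $\tau$ of length $|\tau|$ is
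\begin{equation}\label{ansatz}
P_t(\tau)=Q_t(|\tau|)\,Y(\tau).
\end{equation}
Here $Q_t$ is the length distribution, and $Y$ is a time-independent product of $2\times2$ matrices. They noted that \eqref{ansatz} fails for probabilistic hopping, and asked for a dynamical state which has their solution and the stationary state as limits. Their later work on this case relies on simulations and hydrodynamic arguments \cite{AS3,AS4}.

Our approach adds a second configuration of the same length. Two-layer descriptions of \emph{stationary} states at fixed length are well known \cite{DS,BCY,BZ}. Layered matrix products have also been used for current fluctuations \cite{GLMV}, and a skew time-reversal symmetry appears in \cite{LYZ}. In the present paper the second layer is a second queue with its own arrivals, and it carries all of the time dependence.

The model is as follows. Sites $j=1,2,\dots$ are numbered from right to left. The length $L$ is the position of the leftmost particle, with $L=0$ for the empty queue. In one time step the following events occur independently, all decided from the old configuration. A particle enters at site $L+1$ with probability $\alpha$. Each particle whose right neighbor site is empty hops there with probability $p$. A particle on site 1 leaves with probability $\beta$. We set
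\[
q=1-p,\qquad x=\frac{\alpha}{1-\alpha}.
\]

The system converges for $\alpha<\alpha_c$ and diverges for $\alpha>\alpha_c$, where \cite{AY}
\begin{equation}
\alpha_c=\frac{\bar\beta(p-\bar\beta)}{p-\bar\beta^2},\qquad
\bar\beta=\min(\beta,\beta_c),\qquad \beta_c=1-\sqrt q .
\end{equation}
We call the exit slow if $\beta<\beta_c$ and fast if $\beta\ge\beta_c$.

In Sec.~\ref{sec:mp} we derive a two-layer matrix product form of $P_t$ for all $0<p\le1$. It has the two limits asked for in \cite{AS2}, and \eqref{ansatz} is its rank-one case. Its coefficients are emptying probabilities, for which we have no closed form when $p<1$. They are monotone, however, and this allows us to determine where \eqref{ansatz} remains asymptotically exact when $p,\beta<1$. Section~\ref{sec:tools} contains estimates on the length and the outflow. Slow and fast exit near the critical line are treated in Secs.~\ref{sec:slow} and \ref{sec:fast}. Section~\ref{sec:concl} lists what remains open, and the Appendix collects properties of the stationary weights.

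\section{Exact dynamical state}\label{sec:mp}

The state space $S$ consists of $\emptyset$ and the binary words $\tau=\tau_L\cdots\tau_1$ with $\tau_L=1$. Let $K(\tau,\tau')$ be the one-step transition probability, and put
\[
P_t(\tau)=K^t(\emptyset,\tau),\qquad
Q_t(L)=\sum_{|\tau|=L}P_t(\tau),\qquad
u_t(\sigma)=K^t(\sigma,\emptyset).
\]
We write $N(\tau)$ for the number of particles, and $e(\tau)$ for the number of adjacent pairs $00$ in $\tau$.

For two words of the same length $L\ge1$ define
\[
g_j=\sum_{i=j}^L(\tau_i+\sigma_i-1)\quad(1\le j\le L),\qquad
z=\#\{j\ge2: g_j=0\}.
\]
The words are \emph{compatible} if all $g_j\ge0$ and no two consecutive $g_j$ vanish. For compatible $\tau,\sigma\in S$ let
\begin{equation}\label{T}
T(\tau,\sigma)=\frac p\beta\Big(\frac xp\Big)^{L}q^{e(\tau)+e(\sigma)}\,p^{z}\,\omega(g_1,\tau_1,\sigma_1),
\end{equation}
where, with $0^0=1$,
\[
\omega(g,a,b)=\begin{cases}(1-\beta)^{2-a-b}\,\gamma^{g-1}&(g\ge1),\\ \beta&(g=0),\end{cases}
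\qquad \gamma=\frac{(p-\beta)(1-\beta)}{\beta}.
\]
Set $T(\emptyset,\emptyset)=1$ and let all other entries vanish. The matrix $T$ is symmetric. It has negative entries if $p<\beta<1$.

Equation \eqref{T} is a matrix product. Take basis vectors $\langle g,a,b|$ with $g\ge0$ and $a,b\in\{0,1\}$. With $g'=g+a'+b'-1$, define
\[
\langle g,a,b|X_{a'b'}=\frac xp\,p^{\ind[g=0]}\,q^{(1-a)(1-a')+(1-b)(1-b')}\,\langle g',a',b'|
\]
if $g'\ge0$ and $g+g'\ge1$, and zero otherwise. Let $\langle W|=\beta^{-1}\langle0,1,1|$ and $\langle g,a,b|V\rangle=\omega(g,a,b)$. Then $T(\tau,\sigma)=\langle W|X_{\tau_L\sigma_L}\cdots X_{\tau_1\sigma_1}|V\rangle$.

\begin{theorem}\label{thm1}
Let $0<\alpha<1$, $0<\beta\le1$ and $0<p\le1$. Then $TK=K^{\top}T$. Consequently, for all $t\ge0$ and $\tau\in S$ with $|\tau|=L$,
\begin{equation}\label{state}
P_t(\tau)=\sum_{\sigma\in S,\ |\sigma|=L}u_t(\sigma)\,
\langle W|X_{\tau_L\sigma_L}\cdots X_{\tau_1\sigma_1}|V\rangle .
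\end{equation}
\end{theorem}

\begin{proof}
All entries of $TK$ are finite sums. By continuity we may therefore assume $p<1$, $\beta<1$ and $\beta\ne p$.

Let $\mathsf A$ be the arrival step, $\mathsf A(\tau,\tau)=1-\alpha$ and $\mathsf A(\tau,1\tau)=\alpha$. Let $\mathsf H$ be the step of hopping and exit alone. A new particle in a nonempty queue is blocked, so $K$ and $\mathsf{AH}$ agree except in the row $\emptyset$.

Let $n(\tau)$ be the number of pairs $10$ in $\tau$, and put
\[
v(\tau)=q^{-n(\tau)}(1-\beta)^{-\tau_1},\qquad y=\frac{qx}p,\qquad k=\frac\gamma q .
\]
Since $n(\tau)+e(\tau)=L-N(\tau)$, we can rewrite \eqref{T} as
\begin{equation}\label{T2}
T(\tau,\sigma)=\frac{p}{p-\beta}\,y^Lk^{g_1}v(\sigma)\,q^{-n(\tau)}p^z\chi,\qquad
\chi=\begin{cases}1&(\tau_1=1),\\1-\beta&(\tau_1=0,\ g_1\ge1),\\p-\beta&(g_1=0).\end{cases}
\end{equation}
Define a second symmetric matrix, supported on pairs of equal length, by
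\[
R(\tau,\sigma)=\frac{p}{p-\beta}\,y^Lk^{g_1}v(\tau)v(\sigma)\,\ind[g_j\ge1\text{ for all }j],\qquad
R(\emptyset,\emptyset)=\frac1{1-\beta}.
\]
Let $T'$ agree with $T$, except that $T'(\emptyset,\emptyset)=1/(1-\beta)$. We claim that
\begin{equation}\label{key}
(1-\alpha)\,\mathsf H^{\top}R=T'\mathsf A .
\end{equation}

The column $\emptyset$ is immediate. Consider an entry $(\tau,\sigma)$ with $|\sigma|=L\ge1$. Both sides vanish unless $|\tau|$ is $L$ or $L-1$. In the second case we pad $\tau$ with $\tau_L=0$. Let
\[
J=\{j:\ \tau_j=0,\text{ and }j=1\text{ or }\tau_{j-1}=1\}.
\]
A predecessor of $\tau$ under $\mathsf H$ is specified by the set $I\subset J$ of sites vacated in the step. Undoing the move from site $j$ raises $g_j$ by one and leaves the other $g_i$ unchanged. The weight $v$ of the predecessor times the transition probability consists of a factor $p/q$ for each hop and a factor $\beta/(1-\beta)$ for an exit. Since $k\beta/(1-\beta)=(p-\beta)/q$, we get
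\[
(\mathsf H^{\top}R)(\tau,\sigma)=\frac{p}{p-\beta}\,y^Lk^{g_1}v(\sigma)
\sum_{I\subset J}\Big(\frac pq\Big)^{|I\setminus\{1\}|}\Big(\frac{p-\beta}q\Big)^{\ind[1\in I]}
\ind\big[g_j+\ind[j\in I]\ge1\text{ for all }j\big].
\]
The condition at $j=L$ says that the predecessor has length $L$.

Some $I$ satisfies the conditions exactly when $g\ge0$ and all zeros of $g$ lie in $J$. This is equivalent to compatibility. Indeed, $J$ contains no two consecutive sites. Conversely, an isolated zero at $j$ of a nonnegative $g$ forces $\tau_j=0$, and also $\tau_{j-1}=1$ if $j\ge2$.

For a compatible pair the sum factorizes over $j\in J$. A site $j\ge2$ contributes $p/q$ if $g_j=0$, and $1+p/q=1/q$ otherwise. The site $j=1$ contributes $(p-\beta)/q$ if $g_1=0$, and $(1-\beta)/q$ otherwise. So the sum equals $q^{-|J|}p^z\chi$. There are three cases.
\begin{itemize}
\item If $|\tau|=L$, then $|J|=n(\tau)$, and the entry is $T(\tau,\sigma)$ by \eqref{T2}.
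\item If $|\tau|=L-1\ge1$, then $g_L=0$. Compatibility means that $\sigma=1\sigma'$ with $\sigma'\in S$ compatible with the unpadded $\tau$. Compared with that pair, each of $L$, $|J|$ and $z$ is larger by one. The entry is $(yp/q)T(\tau,\sigma')=xT(\tau,\sigma')$.
\item If $\tau=\emptyset$ and $\sigma=1$, the entry is $x/(1-\beta)=xT'(\emptyset,\emptyset)$.
\end{itemize}
This proves \eqref{key}.

It follows that $T'\mathsf{AH}=(1-\alpha)\mathsf H^{\top}R\,\mathsf H$ is symmetric. It agrees with $TK$ outside the row $\emptyset$. In that row the only nonzero off-diagonal entry is $(\emptyset,1)$, and it equals $\alpha$ for both matrices. Hence $TK$ is symmetric, that is, $TK=K^\top T$. Equation \eqref{state} is the entry $(\tau,\emptyset)$ of $TK^t=(K^t)^{\top}T$.
\end{proof}

For $p=1$, only words without $00$ contribute, and any two such words in $S$ of equal length are compatible. For them \eqref{T} becomes
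\[
T(\tau,\sigma)=(x/\beta)^L\,Y(\tau)Y(\sigma),\qquad
Y(\tau)=\beta^{L-N(\tau)}(1-\beta)^{2N(\tau)-L-\tau_1}.
\]
This $Y$ is the weight of \cite{AS2}, so \eqref{state} reduces to \eqref{ansatz}.

From now on $0<p<1$ and $0<\beta<1$ are fixed. The row sums $\pi(\tau)=\sum_\sigma T(\tau,\sigma)$ satisfy $\pi K=\pi$ for every $\alpha$. They are the positive stationary weights of \cite{AY}, see the Appendix. In the convergent phase $u_t(\sigma)$ tends to a limit independent of $\sigma$, so \eqref{state} tends to the stationary state. We put
\[
\pi_L=\sum_{|\tau|=L}\pi(\tau)=x^LZ_L,\qquad Y(\tau)=\frac{\pi(\tau)}{\pi_{|\tau|}} .
\]
Neither $Z_L$ nor $Y$ depends on $\alpha$. Let $Y_L$ be the probability distribution $Y$ on words of length $L$, and let $\PP_\ell$ and $\EE_\ell$ refer to the process started from $Y_\ell$. We denote the process by $\eta_t$, and its length and particle number by $L_t$ and $N_t$. Averages for the initially empty queue are written $\langle\cdot\rangle$.

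The matrix $T$ commutes with the projection $\mathsf P_\ell$ onto length $\ell$. Move it through $\ind^\top T\,\mathsf P_{\ell_0}K\mathsf P_{\ell_1}\cdots K\mathsf P_{\ell_t}\ind$ and transpose. This gives
\begin{equation}\label{rev}
\pi_{\ell_0}\PP_{\ell_0}(L_1=\ell_1,\dots,L_t=\ell_t)=\pi_{\ell_t}\PP_{\ell_t}(L_1=\ell_{t-1},\dots,L_t=\ell_0).
\end{equation}
Thus the stationary length process is reversible. In particular, the times at which a stationary queue shortens form a Bernoulli process of parameter $\alpha$, in analogy with Burke's theorem \cite{Burke}. Summing \eqref{state} over $\tau$, we also find
\begin{equation}\label{Q}
Q_t(L)=\sum_{|\sigma|=L}\pi(\sigma)u_t(\sigma).
\end{equation}

We measure the error of \eqref{ansatz} by
\[
\Delta_t=\sum_\tau|P_t(\tau)-Q_t(|\tau|)Y(\tau)|\in[0,2],\qquad
\widehat\Delta_t=\sum_\tau|\tau|\,|P_t(\tau)-Q_t(|\tau|)Y(\tau)| .
\]
For any number $a$, the triangle inequality gives
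\begin{equation}\label{center}
\sum_{|\tau|=L}|P_t(\tau)-Q_t(L)Y(\tau)|\le2\sum_{|\tau|=L}|P_t(\tau)-a\pi(\tau)| .
\end{equation}

\section{Length and outflow}\label{sec:tools}

The letters $c,C$ denote positive constants which depend only on $p,\beta$ and may change from line to line. We write $\asymp$ for bounds in both directions with such constants. Put
\[
\varepsilon=\alpha-\alpha_c,\qquad x_c=\frac{\alpha_c}{1-\alpha_c},\qquad r=e^{\theta}=\frac x{x_c},\qquad
\rho=\frac{p-\bar\beta}{p-\bar\beta^2}.
\]
Then $\theta\asymp\varepsilon$ for small $\varepsilon>0$. We have $\rho>1/2$ for slow exit and $\rho=1/2$ for fast exit.

We use the following static facts from the Appendix. Let $\kappa=0,\frac12,\frac32$ for $\beta<\beta_c$, $\beta=\beta_c$, $\beta>\beta_c$, respectively. Then
\begin{equation}\label{S1}
\pi_L\asymp r^L(L+1)^{-\kappa},\qquad Z_{L-1}/Z_L\to x_c,
\end{equation}
and the convergence is exponentially fast if $\beta<\beta_c$. There is a stationary Markov chain $\xi_1,\xi_2,\dots$ on $\{0,1\}$ with positive transition probabilities and density $\rho$, such that $\mu(\tau)=\PP(\xi_L\cdots\xi_1=\tau)$ satisfies
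\begin{equation}\label{S2}
|T(\tau,\sigma)|\le Cr^L\mu(\tau)\mu(\sigma),\qquad \sum_{|\tau|=|\sigma|=L}|T(\tau,\sigma)|\le C\pi_L .
\end{equation}
In particular $Y(\tau)\le C(L+1)^{3/2}\mu(\tau)$. The chain obeys the Hoeffding bounds
\begin{equation}\label{S3}
\EE\, e^{a(\xi_1+\dots+\xi_n-\rho n)}\le Ce^{Ca^2n},\qquad
\PP(|\xi_1+\dots+\xi_n-\rho n|\ge i)\le Ce^{-ci^2/n}.
\end{equation}

We construct the dynamics from independent coins. At each time there is one coin for the arrival and one for each site. The coin of site 1 succeeds with probability $\beta$, and those of the other sites with probability $p$. Let $M_j(\sigma)=\sum_{i\ge j}\sigma_i$, and write $\sigma\preceq\sigma'$ if $M_j(\sigma)\le M_j(\sigma')$ for all $j$.

\begin{lemma}\label{mono}
If $\eta_0\preceq\eta_0'$, $\alpha\le\alpha'$ and $\beta\ge\beta'$, the two queues can be coupled so that $\eta_t\preceq\eta'_t$ for all $t$. In particular, $u_t(\sigma)$ is nonincreasing in $\sigma$, and $P_t(\emptyset)$ is nonincreasing in $t$ and in $\alpha$.
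\end{lemma}

\begin{proof}
Use the same hopping coins, and ordered arrival and exit coins. An arrival raises $M_j$ by one for $j\le L+1$, and $L\le L'$. A move from site $j$ lowers $M_j$ by one. Suppose that $M_j=M'_j$ and that the larger queue moves a particle from $j$. Then $M_{j+1}\le M'_{j+1}=M_j-1$, and for $j\ge2$ also $M_{j-1}\le M'_{j-1}=M_j$. So the smaller queue makes the same move. Finally, $P_{t+1}(\emptyset)=\langle u_t(\eta_1)\rangle\le u_t(\emptyset)$.
\end{proof}

During the first $t$ steps, let $A_t$ count the arrivals, $D_t$ the departures, and $B_t$ the steps in which the queue shortens. Thus $L_t-L_0=A_t-B_t$. Let $h_j(t)$ be $D_t$ plus the number of particles on sites $1,\dots,j-1$. If $\zeta_j\in\{0,1\}$ is the current coin of site $j$, then
\begin{equation}\label{min}
h_j(t+1)=\min\{h_j(t)+\zeta_j,\ h_{j+1}(t),\ h_{j-1}(t)+1\}\qquad(j\le L_t+1),
\end{equation}
where the last term is omitted for $j=1$. This also applies to the \emph{packed line}, in which all sites are initially occupied and $L_t=\infty$.

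\begin{lemma}\label{comp}
Let $\eta$ and $\eta'$ use the same site coins and arbitrary arrivals. Here $\eta$ may be the packed line. Suppose that $1\le L'_s\le L_s$ for all $s<t$, and that $h_j(0)\le h'_j(0)+a$ for $j\le L'_0+1$. Then $D_t\le D'_t+a$.
\end{lemma}

\begin{proof}
We show by induction on $s$ that $h_j(s)\le h_j'(s)+a$ for $j\le L'_s+1$. Let $\ell=L_s'$. For $j\le\ell$ the inequality at time $s+1$ follows from \eqref{min}. Site $\ell$ is occupied in $\eta'_s$, so
\[
h_{\ell+1}(s+1)\le h_\ell(s)+1\le h'_\ell(s)+1+a=h'_{\ell+1}(s+1)+a .
\]
The index $\ell+2$ is needed only if $\eta'$ receives a particle. In that case $h'_{\ell+2}=h'_{\ell+1}+1$ at time $s+1$, while always $h_{\ell+2}\le h_{\ell+1}+1$.
\end{proof}

\begin{lemma}\label{hit}
Let $\alpha=\alpha_c$. For all large $t$, a queue of initial length at most $\sqrt t$ visits $\emptyset$ by time $t$ with probability at least $c$. Hence the process is recurrent, and
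\begin{equation}\label{harnack}
c\,\pi_LP_t(\emptyset)\le Q_t(L)\le\pi_LP_t(\emptyset),
\end{equation}
where the lower bound holds for large $t$ and $L\le\sqrt t$, and the upper bound holds always.
\end{lemma}

\begin{proof}
Let $D^*_t$ count the departures of the packed line. By \eqref{min}, changing the coins of one time step changes $D_t^*$ by at most one. The Efron--Stein inequality gives $\operatorname{Var}D_t^*\le t$.

Next, $\EE D_t^*\ge\alpha_ct$. Since $D^*_t$ increases with $\beta$, it suffices to check this for $\beta\le\beta_c$. A stationary queue with arrival probability $\alpha'<\alpha_c$ has on average $\alpha't$ departures. If its initial length is at least $t$, it has at most $D_t^*$ departures, by \eqref{min}. By \eqref{S1}, the probability of such a length tends to one as $\alpha'\uparrow\alpha_c$.

Now suppose that a queue started from $\sigma$ stays nonempty up to time $t$. Lemma~\ref{comp} with $a=|\sigma|-N(\sigma)$ gives $D^*_t<|\sigma|+A_t$. This is impossible if $D_t^*\ge\alpha_ct-2\sqrt t$ and $A_t\le\alpha_ct-3\sqrt t$. These two events are independent, and their probabilities are bounded below. The hitting probability of $\emptyset$ is thus bounded below uniformly in the initial state, which implies recurrence. Equation \eqref{harnack} follows from \eqref{Q} and Lemma~\ref{mono}.
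\end{proof}

Write $\pi^c$ for $\pi$ at $\alpha=\alpha_c$, and put
\begin{equation}\label{psi}
\psi(\theta)=\log\frac{1+x_ce^{\theta}}{1+x_ce^{-\theta}}
=2\alpha_c\theta+\tfrac13\alpha_c(1-\alpha_c)(1-2\alpha_c)\,\theta^3+O(\theta^5).
\end{equation}
The cubic coefficient is positive because $\alpha_c<1/2$. The second inequality below is modelled on the exponential identities for stationary last passage percolation \cite{Rains,EJS}.

\begin{lemma}\label{tilt}
For every $\alpha$, all $\ell,L\ge0$, $t\ge1$, and every function $F\ge0$ on $S$,
\begin{align}
\PP_\ell(L_t=L)&\le2\Big(1+\frac{\pi_L}{\pi_\ell}\Big)e^{-(L-\ell)^2/(2t)},\label{len}\\
\EE_\ell\big[e^{-\theta(A_t+B_t)}F(\eta_t)\big]&\le\frac{e^{-t\psi(\theta)}}{\pi^c_\ell}\sum_\tau\pi^c(\tau)F(\tau).\label{exp}
\end{align}
\end{lemma}

\begin{proof}
If $L_t=L$, then $A_t$ or $B_t$ differs from $\alpha t$ by at least $|L-\ell|/2$. The variable $A_t$ is binomial, and \eqref{rev} gives $\pi_\ell\PP_\ell(L_t=L,B_t=k)\le\pi_L\PP(A_t=k)$. Hoeffding's inequality yields \eqref{len}.

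The probability of a path is $(1+x)^{-t}x^{A_t}$ times a factor independent of $\alpha$. With $\tilde x=x_c/r$ we have $x^{A_t}r^{-A_t-B_t}=\tilde x^{A_t}r^{L_t-\ell}$. So the left side of \eqref{exp} equals $e^{-t\psi(\theta)}\tilde\EE_\ell[r^{L_t-\ell}F(\eta_t)]$, where the tilde refers to the parameter $\tilde x$. For that parameter the measure $r^{-|\tau|}\pi^c(\tau)$ is invariant. Therefore $r^{-\ell}\pi^c_\ell\,\tilde\PP_\ell(\eta_t=\tau)\le r^{-|\tau|}\pi^c(\tau)$, and \eqref{exp} follows.
\end{proof}

The last lemma shows that a growing queue must deviate from \eqref{ansatz}. We set $Z_{-1}=0$.

\begin{lemma}\label{bal}
For every $\alpha$ and $t$,
\begin{align}
c\langle L_t\rangle&\le C+\widehat\Delta_t+2\sum_{s<t}\Delta_s,\label{bal1}\\
\langle L_t\rangle&\ge\sum_{s<t}\Big(\Big\langle\alpha-(1-\alpha)\frac{Z_{L_s-1}}{Z_{L_s}}\Big\rangle-\Delta_s\Big).\label{bal2}
\end{align}
\end{lemma}

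\begin{proof}
By \eqref{rev}, a queue with law $Y_L$ shortens in the next step with probability $\alpha\pi_{L-1}/\pi_L=(1-\alpha)Z_{L-1}/Z_L$. This gives \eqref{bal2}.

Let $o_L=\beta Y_L(\tau_1=1)$ be the outflow under $Y_L$, with $o_0=0$. For small $\alpha$, stationarity gives $\sum_L\pi_Lo_L=\alpha\sum_L\pi_L$. Multiplying by $1+x$ and comparing powers of $x$, we obtain
\[
Z_Lo_L=Z_{L-1}(1-o_{L-1}).
\]
Since $Z_{L-1}/Z_L\to x_c<1$, it follows that $o_L\to\alpha_c$.

Put $\phi(L)=\sum_{k=0}^{L-1}(1-o_k)$. Under $Y_L$, the mean one-step increment of $\phi(L)-N$ is
\[
\alpha(1-o_L)-(1-\alpha)\frac{Z_{L-1}}{Z_L}(1-o_{L-1})-(\alpha-o_L)=0 .
\]
The increments are bounded by 2, so $\langle\phi(L_t)-N_t\rangle\le2\sum_{s<t}\Delta_s$. On the other hand $\phi(L)=(1-\alpha_c)L+o(L)$, and the mean of $N$ under $Y_L$ is $\rho L+o(L)$ by \eqref{S2} and \eqref{S3}. Since
\[
1-\alpha_c-\rho=\frac{q\bar\beta}{p-\bar\beta^2}>0,
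\]
we get $\langle\phi(L_t)-N_t\rangle\ge c\langle L_t\rangle-C-\widehat\Delta_t$. This proves \eqref{bal1}.
\end{proof}

\section{Factorization for slow exit}\label{sec:slow}

For slow exit both layers have density above $1/2$. The sequence $g_j$ then moves away from zero, and the layers interact only near the left end.

\begin{theorem}\label{thm2}
Let $0<p<1$ and $0<\beta<\beta_c$. There are $\varepsilon_0,c,C>0$, depending only on $p,\beta$, such that for $0\le\varepsilon\le\varepsilon_0$ and $t\ge1$,
\[
\Delta_t\le C\,(\varepsilon+t^{-1/2}),\qquad
\frac1t\sum_{s<t}\Delta_s\ge c\,(\varepsilon+t^{-1/2})-\frac Ct .
\]
\end{theorem}

\begin{proof}
Let $\xi^{[k]}\in S$ be the word $\xi_k\cdots\xi_1$ without its leading zeros, and put $U(k)=\EE\,u_t(\xi^{[k]})$. By Lemma~\ref{mono}, $U$ is nonincreasing, and $U(0)=P_t(\emptyset)$. We estimate
\[
E_L=\sum_{|\tau|=L}|P_t(\tau)-U(L)\pi(\tau)| .
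\]

\emph{Step 1: a covariance.} By \eqref{prod} in the Appendix, $T(\tau,\sigma)=r^L\mu(\tau)\mu(\sigma)G(\tau,\sigma)$. For compatible pairs, $G=C_0p^z$ if $g_1\ge1$ and $G=C_1p^z$ if $g_1=0$, with constants $C_0,C_1$. Otherwise $G=0$.

Fix $\tau$ of length $L\ge1$. Put $u=u_t(\xi^{[L]})$. Let $F=G(\tau,\xi^{[L]})$ if $\xi_L=1$, and $F=0$ otherwise. Theorem~\ref{thm1} gives
\[
P_t(\tau)-U(L)\pi(\tau)=r^L\mu(\tau)\operatorname{Cov}(F,u).
\]
For $1\le j<L$ define $F_j$ like $F$, with the constant $C_0$, but testing compatibility and counting zeros only among $g_L,\dots,g_{L-j+1}$. Put $F_0=0$, $F_L=F$ and $f_j=F_j-F_{j-1}$. Then $f_j$ is bounded and depends only on $\xi_L,\dots,\xi_{L-j+1}$. For $j\ge2$ it vanishes unless $g_{L-j+1}\le0$. As $\rho>1/2$, \eqref{S3} gives
\begin{equation}\label{fj}
\sum_{|\tau|=L}\mu(\tau)\,\EE|f_j|\le Ce^{-cj}.
\end{equation}

\emph{Step 2: influence of the leftmost sites.} Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$. Given $\mathcal F_{L-i}$, Lemma~\ref{mono} confines $u$ to an interval of length
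\[
O_i=u_t(\xi^{[L-i]})-u_t(1^i\xi_{L-i}\cdots\xi_1).
\]
Fix an integer $M$ such that, for all $i\ge1$ and given $\mathcal F_{L-i}$, the sites $L-i+1,\dots,L+Mi$ carry at least $i$ particles with probability at least $1/2$. On that event $1^i\xi_{L-i}\cdots\xi_1\preceq\xi^{[L+Mi]}$. The difference $u_t(\xi^{[L-i]})-u_t(\xi^{[L+Mi]})$ is always nonnegative, so
\begin{equation}\label{osc}
\EE\,O_i\le2\,[U(L-i)-U(L+Mi)].
\end{equation}

With $\delta_kf=\EE(f|\mathcal F_k)-\EE(f|\mathcal F_{k-1})$ we have
\[
\operatorname{Cov}(f_j,u)=\EE\big[(f_j-\EE(f_j|\mathcal F_{L-j}))\,u\big]+\sum_{k=1}^{L-j}\EE[\delta_kf_j\,\delta_ku].
\]
The chain has positive transition probabilities, so
\[
\EE(|f_j|\,|\mathcal F_{L-j})\le C\,\EE|f_j|,\qquad |\delta_kf_j|\le Ce^{-c(L-j-k)}\EE|f_j| .
\]
Also $|\delta_ku|\le O_{L-k+1}$. Hence
\[
|\operatorname{Cov}(f_j,u)|\le C\,\EE|f_j|\sum_{i=j}^Le^{-c(i-j)}\EE\,O_i .
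\]
Summing over $j$ and $\tau$ with \eqref{fj} and \eqref{osc}, we obtain
\begin{equation}\label{EL}
E_L\le Cr^L\sum_{i=1}^Le^{-ci}\,[U(L-i)-U(L+Mi)].
\end{equation}

\emph{Step 3: summation over lengths.} For $a=0,1$ put $w_k=(1+k)^ar^k$ and
\[
\mathcal E_a=\sum_L(1+L)^aE_L,\qquad \mathcal S_a=\sum_kw_kU(k).
\]
Since $u_t(\sigma)=0$ for $|\sigma|>t$, we have $U(k)\le e^{-c(k-t)}$ for $k>t$. So $\mathcal S_a$ is finite if $\varepsilon_0$ is small.

Expand the bracket in \eqref{EL} into the increments $U(k)-U(k+1)$. For given $k$ and $i$, only lengths $k-Mi<L\le k+i$ occur. For small $\varepsilon_0$ this gives
\[
\mathcal E_a\le C\sum_kw_k[U(k)-U(k+1)]=C\Big[U(0)+\sum_{k\ge1}(w_k-w_{k-1})U(k)\Big].
\]
Thus $\mathcal E_0\le C(P_t(\emptyset)+\varepsilon\mathcal S_0)$ and $\mathcal E_1\le C(\mathcal S_0+\varepsilon\mathcal S_1)$.

Moreover $cr^LU(L)\le\pi_LU(L)\le Q_t(L)+E_L$. So $c\mathcal S_0\le1+\mathcal E_0$ and $c\mathcal S_1\le1+\langle L_t\rangle+\mathcal E_1$. For small $\varepsilon_0$ we conclude that $\mathcal S_0\le C$ and $\mathcal S_1\le C(1+\langle L_t\rangle)$. By \eqref{center},
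\begin{equation}\label{slowup}
\Delta_t\le C(P_t(\emptyset)+\varepsilon),\qquad\widehat\Delta_t\le C(1+\varepsilon\langle L_t\rangle).
\end{equation}

\emph{Step 4: conclusion.} At $\alpha=\alpha_c$, summing \eqref{harnack} over $L\le\sqrt t$ gives $P_t(\emptyset)\le Ct^{-1/2}$. Then \eqref{harnack} also gives $Q_t(L)\le Ct^{-1/2}$ for all $L$. By Lemma~\ref{mono}, for all $\alpha\ge\alpha_c$ and $t\ge1$,
\[
P_t(\emptyset)\le Ct^{-1/2},\qquad\langle e^{-cL_t}\rangle\le Ct^{-1/2},\qquad\langle L_t\rangle\ge c\sqrt t .
\]
The upper bound of the theorem follows.

By \eqref{bal1} and \eqref{slowup}, $\langle L_t\rangle\le C(1+\sum_{s<t}\Delta_s)$ for small $\varepsilon_0$. By \eqref{S1}, $\alpha-(1-\alpha)Z_{L-1}/Z_L\ge\varepsilon-Ce^{-cL}$. So \eqref{bal2} gives $\varepsilon t\le\langle L_t\rangle+C\sqrt t+\sum_{s<t}\Delta_s$. Together with $\langle L_t\rangle\ge c\sqrt t$, these inequalities yield $\varepsilon t+\sqrt t\le C(1+\sum_{s<t}\Delta_s)$.
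\end{proof}

\section{Factorization for fast exit}\label{sec:fast}

For fast exit, the density profile conjectured in \cite{AS3} suggests that a queue of length of order $\varepsilon t$ holds of order $\varepsilon^2t$ particles in excess of density $1/2$. This exceeds the stationary fluctuation $\sqrt{\varepsilon t}$ when $\varepsilon^3t$ is large. We prove that this is the threshold, without assuming the conjecture.

For $\beta>\beta_c$ the critical queue has a stationary state, so short queues can dominate $\Delta_t$. We therefore also treat the length-weighted error.

\begin{theorem}\label{thm3}
Let $0<p<1$ and $\beta_c\le\beta<1$. There is $\varepsilon_0>0$ with the following property. For each $t$, run the process with the constant arrival probability $\alpha_c+\varepsilon$, where $\varepsilon=\varepsilon(t)\in[0,\varepsilon_0]$, and let $t\to\infty$.
\begin{itemize}
\item[(a)] If $\varepsilon^3t\log t\to0$, then $\Delta_t\to0$ and $\widehat\Delta_t/\langle L_t\rangle\to0$.
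\item[(b)] If $\varepsilon^3t/\log^2t\to\infty$, then $\Delta_t\to2$ and $\widehat\Delta_t/\langle L_t\rangle\to2$.
\end{itemize}
\end{theorem}

We begin with estimates used in both parts. Put $\Lambda=\log t$, and call an event \emph{likely} if it fails with probability $O(t^{-5})$. By \eqref{len} and \eqref{S1}, for a start from $Y_\ell$ with $\ell\le t$ it is likely that
\begin{equation}\label{range}
|L_n-\ell|\le4|\theta|n+C\sqrt{n\Lambda}\qquad\text{for all }n\le t .
\end{equation}

Let $\sigma^k$ have particles exactly on the even sites up to $k$, with $\sigma^k=\emptyset$ for $k\le1$. The function $V(k)=u_t(\sigma^k)$ is nonincreasing. For $|\sigma|=L\ge1$, let $d(\sigma)$ be the least $d\ge0$ with
\[
\sigma^{L-d}\preceq\sigma\preceq\sigma^{L+d}.
\]
We have $d(\sigma)\le2+\max_{j\le L}|2M_j(\sigma)-(L-j+1)|\le L+2$. Hence \eqref{S3} gives
\begin{equation}\label{dtail}
\sum_{|\sigma|=L,\ d(\sigma)\ge i}\mu(\sigma)\le CLe^{-ci^2/L}.
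\end{equation}

Put $m(L)=\lceil\Gamma_0\sqrt{L\log(L+1)}\,\rceil$ with a large constant $\Gamma_0$. Then $Y_L(d>m(L))\le1/2$, and \eqref{Q} gives
\begin{equation}\label{Qlow}
Q_t(L)\ge\tfrac12\pi_LV(L+m(L)).
\end{equation}
Apply this with $L=k-m(k)$ and use $Q_t\le1$. We get $V(k)\le C(k+1)^{3/2}r^{m(k)-k}$, a bound which is trivial for $0\le k\le m(k)$. Thus, for $|\sigma|=L$,
\begin{equation}\label{ubound}
\max\{u_t(\sigma),V(L)\}\le V(L-d(\sigma))\le CL^{3/2}r^{m(L)+d(\sigma)-L}.
\end{equation}
Insert this into \eqref{state}, and use \eqref{S2}, \eqref{dtail} and $\theta m(L)\le\theta^2L+C\log(L+1)$. We obtain, uniformly in time,
\begin{equation}\label{point}
P_t(\tau)\le CL^Ce^{C\varepsilon^2L}\mu(\tau)\qquad(|\tau|=L\ge1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm3}(a)]
Let $a\in\{0,1\}$ and fix a large $L_*$. We bound the error with weight $L^a$ in three ranges of $L$.

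\emph{Long queues.} By \eqref{range}, it is likely that $L_t\le L^*:=C(\varepsilon t+\sqrt{t\Lambda})$. Since $L_t\le t$, lengths above $L^*$ contribute $o(1)$. The hypothesis gives $\varepsilon m(2L^*)\to0$, so we may assume $\theta m(2L^*)\le1$.

\emph{Short queues.} By Lemma~\ref{mono}, for $t\ge n$ the difference $u_t(\emptyset)-u_t(\sigma)$ is at most the probability that the queue started from $\sigma$ avoids $\emptyset$ for $n$ steps. This probability is continuous in $\alpha$. At $\alpha_c$ it tends to zero as $n\to\infty$, by Lemma~\ref{hit}. Since $\varepsilon\to0$, we get $u_t(\emptyset)-u_t(\sigma)\to0$ for each $\sigma$. By \eqref{state} and \eqref{center}, lengths $L\le L_*$ contribute $o(1)$.

\emph{Intermediate queues.} Let $L_*<L\le L^*$ and $m=m(L)$. We split the sum over $\sigma$ according to whether $d(\sigma)\le m$. By \eqref{state}, \eqref{S2}, \eqref{dtail} and \eqref{ubound},
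\[
\sum_{|\tau|=L}|P_t(\tau)-V(L)\pi(\tau)|
\le C\pi_L[V(L-m)-V(L+m)]+CL^{5/2}\sum_{m<i\le L+2}e^{i/m-ci^2/L}.
\]
The last term is at most $CL^{-3}$ if $\Gamma_0$ was chosen large enough.

Put $\nu(k)=V(k)-V(k+1)\ge0$. Each $\nu(k)$ occurs in the first term for at most $Cm(k)$ values of $L$, and for these $L^a\pi_L\le Ck^a\pi_k$. So the first terms, with weight $L^a$, sum to at most
\[
C\sum_{L_*/2\le k\le2L^*}\nu(k)\,k^a\pi_k\,m(k).
\]
On the other hand, \eqref{Qlow} gives
\[
\langle L_t^a\rangle\ge\frac12\sum_k\nu(k)\sum_{L\ge1:\ L+m(L)\le k}L^a\pi_L
\ge c\sum_{L_*/2\le k\le2L^*}\nu(k)\,k^a\pi_k\min(k,1/\varepsilon).
\]
In the last step we kept the lengths with $0\le k-m(k)-L\le\min(k/4,1/\varepsilon)$. For these, $L^a\pi_L\ge ck^a\pi_k$ by \eqref{S1}.

By \eqref{center}, the intermediate lengths therefore contribute at most
\[
C\Big(\frac{m(L_*)}{L_*}+\varepsilon m(2L^*)\Big)\langle L_t^a\rangle+\frac C{L_*}.
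\]
Divide by $\langle L_t^a\rangle\ge\alpha_c$. Let $t\to\infty$ and then $L_*\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}(b)]
We follow the excess $\Xi(\tau)=2N(\tau)-|\tau|$. Over any time interval,
\begin{equation}\label{excess}
\Xi(\eta_{s'})-\Xi(\eta_s)=(A+B-2D)[s,s'],
\end{equation}
where $[s,s']$ indicates the counts between the times $s$ and $s'$. We will choose a small $\delta\in(0,1/8)$, and then a large $\Gamma$ depending on $\delta$. The constants $c,C,\varepsilon_0$ do not depend on either of them. Note that $\varepsilon\ge t^{-1/3}$ for large $t$. By \eqref{range}, it is likely that $\max_{s\le t}L_s\le C\varepsilon t$.

\emph{Step 1: escape from short lengths.} Let $s_1$ be the first time at which the length equals $\ell_1=\lceil\Gamma\Lambda/\varepsilon\rceil$. Fix $\beta'\in(\beta_c,1)$ with $\beta'\ge\beta$. The queue with parameters $(\alpha_c,\beta')$ has a stationary state, so its probability of being empty stays above some $c$. By \eqref{harnack} and \eqref{S1}, it satisfies $\PP(L_{4n^2}\ge n)\ge cn^{-1/2}$ for large $n$.

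By Lemma~\ref{mono}, the same bound holds for our queue from every initial state. Repeated trials give $\langle s_1\rangle\le C\ell_1^{5/2}=o(t)$. Hence $s_1\le t/2$ with probability tending to one.

\emph{Step 2: a lower bound on $A+B$.} Invariance of $\pi$ and $\pi(\emptyset)=1$ give $P_s(\tau)\le\pi(\tau)$. By \eqref{psi}, $\psi(\theta)\ge2\alpha_c\theta+c\theta^3$. Apply the Markov property at a time $s\le t/2$, and then \eqref{exp} with $F=\ind[|\tau|\le t]$. For a suitable $c_1>0$ depending only on $p,\beta$, Markov's inequality gives
\[
\PP\big(L_s=\ell_1,\ (A+B)[s,t]\le2\alpha_c(t-s)+c_1\varepsilon^2t\big)\le Ct\,r^{\ell_1}e^{-c\varepsilon^3t}.
\]
Here $r^{\ell_1}\le Ct^{C\Gamma}$, so we may sum over $s$. With probability tending to one,
\begin{equation}\label{AB}
(A+B)[s_1,t]\ge2\alpha_c(t-s_1)+c_1\varepsilon^2t .
\end{equation}

\emph{Step 3: the outflow in one block.} By \eqref{point} and \eqref{S3}, it is likely that for all $s\le t$ and $j\le L_s$,
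\begin{equation}\label{flat}
\Big|\sum_{i\le j}(\eta_s)_i-\frac j2\Big|\le C\sqrt{j(\varepsilon^2L_s+\Lambda)} .
\end{equation}
Fix $s<t$ and $\ell_1\le L\le t$, and put $n_*=\min(\lceil8L/\varepsilon\rceil,t-s)$. We claim that the following is likely: if $L_s=L$, then for all $n\le n_*$,
\begin{equation}\label{block}
D[s,s+n]\le\alpha_cn+C\sqrt\delta\,\varepsilon L+\frac{C\Lambda}{\delta\varepsilon},
\qquad N_{s+n}\ge\frac L4+\frac{\varepsilon n}2 .
\end{equation}

To prove this, start an auxiliary queue $\eta'$ at time $s$ from an independent sample of $Y_\ell$, where $\ell=\lceil\delta L\rceil$. It uses the site coins of $\eta$, and its time is counted from $s$. Its arrival probability is subcritical, with parameter $\theta'=-\delta\varepsilon/200$. Then $4|\theta'|n_*\le\delta L/4$ and $\sqrt{n_*\Lambda}\le3L/\sqrt\Gamma$. For large $\Gamma$, \eqref{range} shows that it is likely that
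\[
1\le L'_n\le2\delta L\qquad\text{for all }n\le n_* .
\]

Apply \eqref{exp} to $\eta'$ with $F(\tau)=e^{\theta'\Xi(\tau)}\ind[|\tau|\le2\delta L]$. Use \eqref{excess}, the bound $\pi^c\le C\mu$ from \eqref{S2}, and \eqref{S3}. This gives
\[
\EE\big[e^{|\theta'|(2D'_n-\Xi(\eta'_0))};\ L'_n\le2\delta L\big]
\le t^C\exp\big(2\alpha_c|\theta'|n+C|\theta'|^3n+C\theta'^2\delta L\big).
\]
By Markov's inequality it is therefore likely that, for all $n\le n_*$,
\[
2D'_n\le2\alpha_cn+\Xi(\eta'_0)+C\delta^2\varepsilon L+\frac{C\Lambda}{\delta\varepsilon}.
\]

It is also likely that, for each $j\le\ell$, the number of particles of $\eta'_0$ on the first $j$ sites is within $C\sqrt{\ell\Lambda}$ of $j/2$. Combine this with \eqref{flat} and $2\sqrt{L\Lambda}\le\varepsilon L+\Lambda/\varepsilon$. Then $|\Xi(\eta_0')|$ and the shift $a$ in Lemma~\ref{comp} are both at most $C\sqrt\delta(\varepsilon L+\Lambda/\varepsilon)$. That lemma gives the first inequality of \eqref{block} at $n$, provided that $L_{s+n'}\ge2\delta L$ for all $n'<n$.

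Finally, it is likely that for all $n\le n_*$,
\[
A[s,s+n]\ge\alpha n-C\sqrt{n\Lambda}\ge(\alpha_c+\varepsilon/2)n-C\Lambda/\varepsilon .
\]
By \eqref{flat}, $N_s\ge L/2-C(\varepsilon L+\Lambda/\varepsilon)$. So the first inequality of \eqref{block} implies
\[
N_{s+n}\ge\frac L2+\frac{\varepsilon n}2-C\varepsilon L-\frac{CL}{\delta\Gamma}.
\]
For small $\varepsilon_0$ and large $\Gamma$ this gives the second inequality. In turn $L_{s+n}\ge L/4>2\delta L$, and induction on $n$ proves the claim.

\emph{Step 4: iteration.} With probability tending to one, \eqref{block} holds for all $s$ and $L$ at once. Put $s_{i+1}=s_i+\lceil8L_{s_i}/\varepsilon\rceil$. Each block completed by time $t$ satisfies $L_{s_{i+1}}\ge4L_{s_i}$. Hence at most $C\Lambda$ blocks begin before time $t$, and their initial lengths sum to at most $C\varepsilon t$. Adding \eqref{block} over these blocks, we get
\[
D[s_1,t]\le\alpha_c(t-s_1)+C\sqrt\delta\,\varepsilon^2t+\frac{C\Lambda^2}{\delta\varepsilon}.
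\]
If $s_i$ begins the last of these blocks, then $s_i-s_1\le3L_{s_i}/\varepsilon$. So \eqref{block} also gives $L_t\ge c\varepsilon(t-s_1)$.

Now choose $\delta$ with $2C\sqrt\delta\le c_1/2$. By \eqref{excess} and \eqref{AB},
\[
\Xi(\eta_t)\ge\frac{c_1}2\varepsilon^2t-\ell_1-\frac{C\Lambda^2}{\delta\varepsilon}\ge\frac{c_1}4\varepsilon^2t
\]
for large $t$, because $\varepsilon^3t/\Lambda^2\to\infty$. Thus $P_t(\mathcal B)\to1$ for
\[
\mathcal B=\{\tau:\ c\varepsilon t\le|\tau|\le C\varepsilon t,\ \Xi(\tau)\ge c_1\varepsilon^2t/4\}.
\]
But $\sup_LY_L(\mathcal B)\le Ct^{3/2}e^{-c\varepsilon^3t}\to0$ by \eqref{S2} and \eqref{S3}. Hence $\Delta_t\to2$.

Since $L_t\le C\varepsilon t$ is likely, we also have $\langle L_t\ind[\eta_t\notin\mathcal B]\rangle=o(\varepsilon t)=o(\langle L_t\rangle)$. The same set therefore separates the length-weighted distributions, and $\widehat\Delta_t/\langle L_t\rangle\to2$.
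\end{proof}

For fixed parameters the answer needs no restriction on the size of $\varepsilon$.

\begin{corollary}
Let $\alpha,\beta,p\in(0,1)$ be fixed. Then $\Delta_t\to0$ if and only if $\alpha\le\alpha_c$.
\end{corollary}

\begin{proof}
For $\alpha<\alpha_c$, $P_t$ converges in total variation to a multiple of $\pi$, which factorizes. For $\alpha=\alpha_c$, apply Theorem~\ref{thm2} or Theorem~\ref{thm3}(a).

Let $\alpha>\alpha_c$, and suppose that $\Delta_t\to0$. There is no stationary distribution, so $L_t\to\infty$ in probability. By \eqref{bal2} and \eqref{S1},
\[
\liminf_{t\to\infty}\frac{\langle L_t\rangle}t\ge\alpha-(1-\alpha)x_c>0 .
\]
But $\widehat\Delta_t\le t\Delta_t$, so \eqref{bal1} gives $\langle L_t\rangle=o(t)$. This is a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For the parallel EQP started from the empty queue, the two-layer form \eqref{state} holds for every $0<p\le1$. At $p=1$ the layers decouple, which explains the factorization found in \cite{AS2}. For $p,\beta<1$ the factorization becomes exact at large times up to and including the critical line. Just above that line its error stays small for slow exit, whereas for fast exit it becomes maximal after a time $\varepsilon^{-3}$, up to logarithms.

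Two questions remain open here. Equation \eqref{state} is not a closed-form solution, since we have no explicit expression for $u_t$ or $Q_t$ when $p<1$. Also, Theorem~\ref{thm3} leaves a logarithmic window around $\varepsilon=t^{-1/3}$. We expect that $\Delta_t$ has a nontrivial limit when $\varepsilon t^{1/3}$ is held fixed, but we have not proved this.

\appendix

\section{Results on the stationary weights}

We use the following result of Arita and Yanagisawa \cite[Eqs.~(42) and (43)]{AY}. For $\alpha,\beta,p\in(0,1)$ the EQP is irreducible. It has a stationary distribution if and only if $\alpha<\alpha_c$, or $\alpha=\alpha_c$ and $\beta>\beta_c$. The stationary probability of $\emptyset$ is $1-w/\beta$, where
\[
w=\frac p2\Big[1+x-\sqrt{(1+x)^2-4x/p}\,\Big].
\]
The process is aperiodic because $K(\emptyset,\emptyset)>0$.

Our invariant vector satisfies $|\pi(\tau)|\le(Cx)^{|\tau|}$. For small $\alpha$ it is summable, and hence a multiple of the stationary distribution. Since $\pi(\emptyset)=1$ and $\pi(\tau)x^{-|\tau|}$ does not depend on $\alpha$, it is positive for all $\alpha$, and
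\[
\sum_LZ_Lx^L=\frac1{1-w/\beta}.
\]

The function $w$ solves $w=x+w(w/p-x)$, so its Taylor coefficients are nonnegative. Its unique dominant singularity is a square-root branch point at $x_0=(1-\sqrt q)/(1+\sqrt q)$, where $w=\beta_c$. The equation $w=\beta$ forces $x=\beta(p-\beta)/[p(1-\beta)]$. Therefore the unique dominant singularity of $\sum Z_Lx^L$ lies at $x_c$. It is a simple pole for $\beta<\beta_c$, an inverse square root for $\beta=\beta_c$, and a square root for $\beta>\beta_c$. Singularity analysis \cite{FS} gives $Z_L\sim Cx_c^{-L}L^{-\kappa}$, with exponentially small relative error in the first case. This proves \eqref{S1}.

Let $\xi$ be the stationary Markov chain which passes from 1 to 0 with probability $\bar\beta/p$, and from 0 to 1 with probability $(p-\bar\beta)/[p(1-\bar\beta)]$. It is reversible and has density $\rho$. Let $\bar\gamma$ be the value of $\gamma$ at $\bar\beta$, and put $\lambda=p(1-\bar\beta)/\bar\beta$. Multiplying the transition probabilities along a word $\tau\in S$ of length $L\ge1$ gives
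\[
\mu(\tau)=\frac{p}{p-\bar\beta^2}\,\lambda^{-L}\,q^{e(\tau)}\,\bar\gamma^{N(\tau)}(1-\bar\beta)^{1-\tau_1}.
\]
Since $x_c=p\bar\gamma/\lambda^2$, it follows that
\begin{equation}\label{prod}
r^L\mu(\tau)\mu(\sigma)=\Big(\frac{p}{p-\bar\beta^2}\Big)^2\Big(\frac xp\Big)^Lq^{e(\tau)+e(\sigma)}\,\bar\gamma^{g_1}(1-\bar\beta)^{2-\tau_1-\sigma_1}.
\end{equation}

As $\beta$ increases from $\beta_c$ to $p$, $\gamma$ decreases from $q$ to 0. For $p<\beta<1$ we have $0<|\gamma|<q$. Thus $|\gamma|\le\bar\gamma$ in all cases. Comparing \eqref{T} with \eqref{prod} gives the first bound in \eqref{S2}.

The second bound in \eqref{S2} is trivial for $\beta\le p$, where $T\ge0$. For $\beta>p$, choose $\beta'\in(\beta_c,p)$ with $\gamma(\beta')=|\gamma(\beta)|$. Then $|T|$ is bounded entrywise by a constant times the matrix $T$ for $\beta'$. By \eqref{S1}, $\pi_L$ has the same order for $\beta$ and $\beta'$, which completes the proof.

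\begin{thebibliography}{99}

\bibitem{DEHP} B. Derrida, M.R. Evans, V. Hakim and V. Pasquier, J. Phys. A \textbf{26}, 1493 (1993)

\bibitem{ERS} M.R. Evans, N. Rajewsky and E.R. Speer, J. Stat. Phys. \textbf{95}, 45 (1999)

\bibitem{LYZ} Y. Liao, Z. Yang and X. Zhang, \emph{The open KPZ fixed point}, arXiv:2612.51041

\bibitem{A} C. Arita, Phys. Rev. E \textbf{80}, 051119 (2009)

\bibitem{YTJN} D. Yanagisawa, A. Tomoeda, R. Jiang and K. Nishinari, JSIAM Lett. \textbf{2}, 61 (2010)

\bibitem{AY} C. Arita and D. Yanagisawa, J. Stat. Phys. \textbf{141}, 829 (2010); equation numbers refer to arXiv:1008.4651

\bibitem{AS1} C. Arita and A. Schadschneider, Phys. Rev. E \textbf{83}, 051128 (2011)

\bibitem{AS2} C. Arita and A. Schadschneider, Phys. Rev. E \textbf{84}, 051127 (2011), arXiv:1109.0425

\bibitem{AS3} C. Arita and A. Schadschneider, J. Stat. Mech. P12004 (2012)

\bibitem{AS4} C. Arita and A. Schadschneider, EPL \textbf{104}, 30004 (2013)

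\bibitem{DS} E. Duchi and G. Schaeffer, J. Combin. Theory A \textbf{110}, 1 (2005); Random Struct. Algorithms \textbf{33}, 434 (2008)

\bibitem{BCY} G. Barraquand, I. Corwin and Z. Yang, \emph{Stationary measures for integrable polymers on a strip}, Invent. Math. (2024)

\bibitem{BZ} W. Bryc and P. Zatitskii, \emph{A two-line representation of stationary measure for open TASEP}, arXiv:2403.03275

\bibitem{GLMV} M. Gorissen, A. Lazarescu, K. Mallick and C. Vanderzande, Phys. Rev. Lett. \textbf{109}, 170601 (2012); A. Lazarescu, J. Phys. A \textbf{46}, 145003 (2013)

\bibitem{Burke} P.J. Burke, Oper. Res. \textbf{4}, 699 (1956)

\bibitem{Rains} E.M. Rains, \emph{A mean identity for longest increasing subsequence problems}, arXiv:math/0004082

\bibitem{EJS} E. Emrah, C. Janjigian and T. Sepp\"al\"ainen, \emph{Right-tail moderate deviations in the exponential last-passage percolation}, arXiv:2004.04285

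\bibitem{FS} P. Flajolet and R. Sedgewick, \emph{Analytic Combinatorics}, Cambridge University Press, Cambridge (2009), Chaps.~IV and VI

\end{thebibliography}

\end{document}
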